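\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cR{{\mathcal R}}
\def\cX{{\mathcal X}}
\def\Lee{L_{\eta\eta}}
\def\Lte{L_{\theta\eta}}
\def\Lht{L_{\eta\theta}}
\def\Ltt{L_{\theta\theta}}

\title{Robust Deep Learning with Frozen Costates:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training is expensive because every step of the adversary costs a backpropagation. The YOPO-$m$-$n$ algorithm lowers this cost by reusing each of $m$ backpropagations for $n$ steps. Seidman, Fazlyab, Preciado and Pappas derived a convergence bound for it from a sensitivity analysis of the costate and the theory of inexact oracles. We give a short, self-contained proof that needs neither. For $n=1$ the adversary's step is a contraction. For $n\ge2$, strong concavity already places every admissible perturbation close enough to the worst one. The published statement needs corrections, mainly at $n=1$, as we show by counterexamples. We prove the corrected statement for all $m$ and $n$, and obtain the published inequality verbatim for $n\ge2$ under the usual lower bound on the number of training steps.
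\end{abstract}

\section{Introduction}

A small change in the input of a deep network can alter its prediction \citep{szegedy}. The standard defense is to train on perturbations chosen by an adversary who runs projected gradient ascent on the loss \citep{madry}. \citet{zhang} made this cheaper by treating the network as a controlled dynamical system. The adversary acts only on the first layer, and sees the other layers only through a costate. Their algorithm, YOPO-$m$-$n$, computes this costate $m$ times and holds it frozen for $n$ steps each time.

A convergence guarantee for this algorithm is the main result of \citet[Theorem 5]{seidman}, and theirs is the only proof we know. It bounds the variation of the states and costates layer by layer and applies a discrete Gronwall inequality. It then recasts the frozen gradient as an inexact oracle and invokes a theorem of \citet{devolder}. The resulting bound on function values is converted into a bound on gradients, and that into a bound on distances. This finally enters the analysis of stochastic gradient descent developed by \citet{ghadimi}, \citet{sinha} and \citet{wang}.

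In this paper we keep that last step and replace the analysis of the adversary by two observations. If $n=1$, no costate is reused, so the adversary runs exact projected gradient ascent. If $n\ge2$, there is no need to follow the adversary at all: a Lipschitz, strongly concave function is defined only near its maximizer, and the error allowed by the theorem already covers this distance. All the lemmas are proved here, including the smoothness of the robust loss, which \citet{seidman} quote from the literature.

Their theorem is not true exactly as printed. We list the corrections after Corollary~\ref{cor} and give a counterexample for each. We also show, again without a Gronwall inequality or inexact oracles, that the error due to freezing vanishes with the adversary's step size.

\medskip\noindent\textbf{Preliminaries and Notation:} We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The set $\cX$ is compact and convex with nonempty interior, $D$ is its diameter, and $\Pi$ is the projection onto it, which is nonexpansive. We use the standard fact that, for a continuously differentiable $h$,
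\begin{equation}\label{fact}
0\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\tfrac c2\|y-x\|^2\ \text{ on }\cX
\quad\Longrightarrow\quad \nabla h\text{ is $c$-Lipschitz on }\cX .
\end{equation}
For smooth $h$ the hypothesis says $0\preceq\nabla^2h\preceq cI$. The general case follows by mollifying in the interior of $\cX$ and passing to the limit.

\section{Robust Training Problem Formulation}

A $T$-layer network maps an input $x_0$ to $F(x_0,\theta)=x_T$ through $x_{t+1}=f_t(x_t,\theta_t)$, $t=0,\dots,T-1$. Take data $(x_{0,i},y_i)$, $i=1,\dots,S$, a norm ball $\cX$ of perturbations, and a loss $\Phi(x,y)$ that is convex in $x$. Robust training minimizes
\[
\cR(\theta):=\frac1S\sum_{i=1}^S\max_{\eta\in\cX}\cA_i(\eta,\theta),
\qquad \cA_i(\eta,\theta):=\Phi(F(x_{0,i}+\eta,\theta),y_i).
\]

\section{The Frozen Costate Algorithm}

Fix $\theta$ and a data point, and omit both from the notation. Let $x_t^\zeta$ be the states generated by the input $x_0+\zeta$. Backpropagation computes the costates
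\[
p_T^\zeta=-\nabla_x\Phi(x_T^\zeta),\qquad p_t^\zeta=\nabla_xf_t(x_t^\zeta)^\top p_{t+1}^\zeta .
\]
With the costate frozen at $\zeta$, the adversary's direction at $\eta$ is
\[
v(\eta,\zeta):=-\nabla_xf_0(x_0+\eta)^\top p_1^\zeta .
\]
By the chain rule, $v(\eta,\eta)=\nabla\cA(\eta)$. Iteration $k=0,1,\dots$ of YOPO-$m$-$n$ draws a fresh uniform mini-batch $\cB$ of size $B$ and proceeds as follows at $\theta=\theta^k$.\footnote{These conventions follow the proofs of \citet{seidman}. Their pseudocode also divides the costate by $B$, which only replaces $\alpha$ by $\alpha/B$. Their Hamiltonians allow running costs, but these are absent from the objective $\cR$ of their theorem, so we omit them.}
\begin{enumerate}
\item For each $i\in\cB$, start from any $\eta^{1,0}\in\cX$, random or not. For $j=1,\dots,m$ compute
\begin{equation}\label{inner}
\eta^{j,\ell+1}=\Pi\big[\eta^{j,\ell}+\alpha\,v(\eta^{j,\ell},\eta^{j,0})\big]\quad(\ell=0,\dots,n-1),
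\qquad \eta^{j+1,0}=\eta^{j,n}.
\end{equation}
\item Let $\hat\eta_i$ minimize $\|\nabla_\eta\cA_i(\cdot,\theta^k)\|$ among the points $\eta^{j,\ell}$ with $1\le j\le m$ and $1\le\ell\le n$.
\item Update the parameters by
\begin{equation}\label{outer}
\theta^{k+1}=\theta^k-\frac\gamma B\sum_{i\in\cB}\nabla_\theta\cA_i(\hat\eta_i,\theta^k).
\end{equation}
\end{enumerate}
Step 2 is the selection rule in the theorem of \citet{seidman}. Their pseudocode uses the last iterate instead, and Proposition~\ref{prop:small} covers that choice.

\section{Convergence Analysis}

The adversary affects the learner's bound through one number, the distance from $\hat\eta_i$ to the worst-case perturbation. We bound this distance and then insert it into the descent inequality for $\cR$. The proofs are collected in the appendix. Our three assumptions are those of \citet{seidman}.

\begin{assumption}\label{a:lip}
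The maps $\Phi$, $f_t$ and $\nabla_xf_t$, $0\le t<T$, are $K$-Lipschitz in $x$, uniformly in their other argument, and $\Phi$ is differentiable in $x$. For all $i$, all $\eta,\eta'\in\cX$ and all $\theta,\theta'$,
\begin{align*}
\|\nabla_\theta\cA_i(\eta,\theta)-\nabla_\theta\cA_i(\eta',\theta')\|&\le\Ltt\|\theta-\theta'\|+\Lte\|\eta-\eta'\|,\\
\|\nabla_\eta\cA_i(\eta,\theta)-\nabla_\eta\cA_i(\eta',\theta')\|&\le\Lht\|\theta-\theta'\|+\Lee\|\eta-\eta'\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{a:sc}
For all $i$ and $\theta$, the function $\cA_i(\cdot,\theta)$ is $\mu$-strongly concave on $\cX$, with $\mu>0$.
\end{assumption}

Thus $\mu\le\Lee$, and there is a unique maximizer $\eta_i^\star(\theta)\in\cX$. It satisfies
\begin{equation}\label{opt}
\langle\nabla_\eta\cA_i(\eta_i^\star(\theta),\theta),\,\eta-\eta_i^\star(\theta)\rangle\le0\qquad\text{for all }\eta\in\cX .
\end{equation}
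We say that the maximizers are \emph{stationary} if the gradient in \eqref{opt} always vanishes, as it does when they lie in the interior of $\cX$. Put $g_\cB(\theta):=\frac1B\sum_{i\in\cB}\nabla_\theta\cA_i(\eta_i^\star(\theta),\theta)$.

\begin{assumption}\label{a:var}
For some $\sigma\ge0$ and all $\theta$, $\E\|g_\cB(\theta)-\nabla\cR(\theta)\|^2\le\sigma^2$.
\end{assumption}

These assumptions are in force from now on. Fix $\theta^0$ and a number $N$ of training steps. Let $L:=\Ltt+\Lte\Lht/\mu$ and $\Delta:=\cR(\theta^0)-\inf\cR$, both taken to be positive and finite. The step sizes are
\begin{equation}\label{steps}
0<\alpha\le1/\Lee,\qquad \gamma=\min\Big\{1/L,\ \sqrt{\Delta/(L\sigma^2N)}\Big\},
\end{equation}
with $\gamma=1/L$ if $\sigma=0$. We abbreviate
\[
\cG_N:=\frac1N\sum_{k=0}^{N-1}\E\|\nabla\cR(\theta^k)\|^2,\qquad
\varepsilon_N:=4\max\bigg\{\sigma\sqrt{\frac{L\Delta}N},\ \frac{L\Delta}N\bigg\},\qquad M:=K^{T+1}.
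\]

The first result is a quantitative form of the theorem of \citet{danskin}, due to \citet[Lemma 1]{sinha}. We prove it directly, without studying how $\eta_i^\star$ varies with $\theta$.

\begin{proposition}\label{prop:smooth}
The function $\cR$ is differentiable, $\nabla\cR(\theta)=\E\,g_\cB(\theta)$, and for all $\theta$ and $w$,
\[
\cR(\theta+w)\le\cR(\theta)+\langle\nabla\cR(\theta),w\rangle+\tfrac L2\|w\|^2 .
\]
\end{proposition}

The next lemma is all that we need to know about the adversary. Both parts are textbook facts \citep[see, e.g.,][]{polyak}.

\begin{lemma}\label{lem:adv}
Fix $i$ and $\theta$, and write $\cA=\cA_i(\cdot,\theta)$ and $\eta^\star=\eta_i^\star(\theta)$. For every $\eta\in\cX$,
\begin{gather}
\mu\|\eta-\eta^\star\|\le\|\nabla\cA(\eta)\|\le M,\label{near}\\
\big\|\Pi[\eta+\alpha\nabla\cA(\eta)]-\eta^\star\big\|\le(1-\alpha\mu)\|\eta-\eta^\star\|.\label{contract}
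\end{gather}
\end{lemma}

For the learner we use the argument of \citet{ghadimi} with a bias term, as do \citet[Theorem 2]{sinha} and \citet[Theorem 1]{wang}. See \citet{ajalloeian} for a general treatment.

\begin{lemma}\label{lem:learn}
If the update \eqref{outer} is run with any perturbations $\hat\eta_i\in\cX$ that always satisfy $\|\hat\eta_i-\eta_i^\star(\theta^k)\|\le r$, then $\cG_N\le\varepsilon_N+2\Lte^2r^2$.
\end{lemma}

The two lemmas give the main theorem.

\begin{theorem}[Convergence of YOPO-$m$-$n$]\label{thm}
Let Assumptions \ref{a:lip}--\ref{a:var} hold, with step sizes \eqref{steps}. If $n=1$, suppose also that the maximizers are stationary. Then
\[
\cG_N\le\varepsilon_N+\frac{2\Lte^2}{\mu^2}\cdot
\begin{cases}
D^2\Lee^2(1-\alpha\mu)^{2m},&n=1,\\[2pt]
K^{2T+2},&n\ge2.
\end{cases}
\]
\end{theorem}

The inequality printed by \citet{seidman}, for $\alpha<1/\Lee$ and a constant $C$ depending on $T$ and $K$, is\footnote{Their statement numbers the $N$ iterates from $1$ and their proof numbers them from $0$. We follow the proof.}
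\begin{equation}\label{printed}
\begin{gathered}
\cG_N\le4\sigma\sqrt{\frac{L\Delta}N}+\frac{5\Lte^2}\mu\,\cE,\\
\cE:=D\Lee^2\Big(1-\frac\mu\Lee\Big)^{mn+1}+\frac{2C^2}{\Lee}\Big(\frac2\mu+\frac1{2\Lee}\Big)(n-1)^2 .
\end{gathered}
\end{equation}
Theorem~\ref{thm} takes this form once $\Lee$ is bounded in terms of $T$ and $K$.

\begin{corollary}\label{cor}
The smallest valid constant $\Lee$ is at most $\bar L:=K^T(K+\dots+K^T)$. In the setting of Theorem~\ref{thm}, take any valid $\Lee\le\bar L$ and put $C:=K^{T+1}\sqrt{\bar L/10}$. Then for all $m,n\ge1$,
\begin{equation}\label{corrected}
\cG_N\le\varepsilon_N+\frac{5\Lte^2}\mu\bigg(\frac{D^2}\mu\Lee^2(1-\alpha\mu)^{mn+1}+\frac{2C^2}{\Lee}\Big(\frac2\mu+\frac1{2\Lee}\Big)(n-1)^2\bigg).
\end{equation}
For $n\ge2$ the geometric term can be deleted. In particular, \eqref{printed} holds verbatim whenever $n\ge2$ and $N\sigma^2\ge L\Delta$.
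\end{corollary}

The short proof does not rely on enlarging the constant. For $K\ge1$ our $C$ is at most $\sqrt T\,K^{2T+1}$, while the one constructed by \citet{seidman} is at least $TK^{3T+2}$.

Corollary~\ref{cor} departs from the printed statement in four respects. The appendix shows that the printed statement fails in each of them.
\begin{enumerate}
\item[(a)] When $N\sigma^2<L\Delta$, the first term becomes $4L\Delta/N$. The cited theorems of \citet{sinha} and \citet{wang} exclude this range.
\item[(b)] When $n=1$, the rate is $1-\alpha\mu$, which is the printed rate at $\alpha=1/\Lee$, and the factor $D$ becomes $D^2/\mu$.
\item[(c)] When $n=1$, the maximizers are stationary. The original proof assumes this tacitly for all $n$, through the inequality $\|\nabla\cA(\eta)\|^2\le2\Lee(\cA(\eta^\star)-\cA(\eta))$.
\item[(d)] The constant $\Lee$, which divides $C^2$, may not be overstated without limit. Theorem~\ref{thm} itself has no such restriction.
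\end{enumerate}

For $n\ge2$ our proof applies to any perturbations in $\cX$, so in that range \eqref{printed} does not measure the quality of the adversary. A bound that does so should improve as $\alpha$ decreases. Such a factor of $\alpha$ appears in the intermediate estimates of \citet{seidman}, though not in their theorem. The following supplement, which is not used above, recovers it.

\begin{proposition}\label{prop:small}
For all $m,n\ge1$, the last iterate of \eqref{inner} satisfies
\[
\|\eta^{m,n}-\eta^\star\|\le r(m,n):=D(1-\alpha\mu)^{mn}+\frac{M(M+\Lee)}\mu\,\alpha(n-1).
\]
Training on the last iterate therefore gives $\cG_N\le\varepsilon_N+2\Lte^2\,r(m,n)^2$, whether or not the maximizers are stationary. If they are, training with the rule of Step 2 gives the same bound with $r(m,n)$ multiplied by $\Lee/\mu$.
\end{proposition}

This bound displays the trade-off described by \citet{seidman}. More backpropagations never increase $r(m,n)$, while more frozen steps reduce its first term geometrically and increase its second term linearly.

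\section{Conclusion}

The convergence theorem for YOPO-$m$-$n$, once corrected, follows from a bound on the input gradient, the contraction of a projected gradient step, and the descent inequality. The effect of a frozen costate can be bounded by one further triangle inequality. These are upper bounds, and they do not establish that a large $n$ must harm training. That would require a lower bound.

\section{Appendix}

\subsection*{Proof of the main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Drop the index $i$. Let $\eta^\star=\eta^\star(\theta)$, $\eta\in\cX$ and $d=\|\eta-\eta^\star\|$, and consider
\[
\big[\cA(\eta,\theta+w)-\cA(\eta^\star,\theta+w)\big]-\big[\cA(\eta,\theta)-\cA(\eta^\star,\theta)\big].
\]
The mean value theorem in $\theta$ bounds this by $\Lte d\|w\|$, and in $\eta$ by $\Lht d\|w\|$. The second bracket is at most $-\mu d^2/2$ by strong concavity and \eqref{opt}. So the first is at most $\sqrt{\Lte\Lht}\,d\|w\|-\mu d^2/2$, and maximizing over $d$ gives
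\[
0\le\max_{\eta\in\cX}\cA(\eta,\theta+w)-\cA(\eta^\star,\theta+w)\le\frac{\Lte\Lht}{2\mu}\|w\|^2 .
\]
Moreover, $\cA(\eta^\star,\theta+w)$ is within $\Ltt\|w\|^2/2$ of $\cA(\eta^\star,\theta)+\langle\nabla_\theta\cA(\eta^\star,\theta),w\rangle$. Hence the maximum has gradient $\nabla_\theta\cA(\eta^\star,\theta)$ at $\theta$ and obeys the stated inequality. Average over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Strong concavity and \eqref{opt} give
\[
\mu\|\eta-\eta^\star\|^2\le\langle\nabla\cA(\eta)-\nabla\cA(\eta^\star),\eta^\star-\eta\rangle\le\|\nabla\cA(\eta)\|\,\|\eta-\eta^\star\| .
\]
Also $\|\nabla\cA\|\le M$, since $\cA$ is a composition of $T+1$ maps that are $K$-Lipschitz. This proves \eqref{near}.

As $\alpha\Lee\le1$, the function $h=\frac12\|\cdot\|^2+\alpha\cA$ satisfies the hypothesis of \eqref{fact} with $c=1-\alpha\mu$. So $\Pi\circ\nabla h$ is $(1-\alpha\mu)$-Lipschitz, and it fixes $\eta^\star$ by \eqref{opt}. This proves \eqref{contract}.
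\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Write \eqref{outer} as $\theta^{k+1}=\theta^k-\gamma(G+\xi+b)$, where $G=\nabla\cR(\theta^k)$ and $\xi=g_\cB(\theta^k)-G$. Given $\theta^k$, we have $\E\xi=0$, $\E\|\xi\|^2\le\sigma^2$ and $\|b\|\le\beta:=\Lte r$. With $u=L\gamma\le1$, Proposition~\ref{prop:smooth} reads
\[
\tfrac2\gamma\big(\cR(\theta^{k+1})-\cR(\theta^k)\big)\le-(2-u)\|G\|^2-2(1-u)\langle G,\xi+b\rangle+u\|\xi+b\|^2 .
\]
Since $-2\langle G,b\rangle\le\|G\|^2+\beta^2$ and $\|\xi+b\|^2\le2\|\xi\|^2+2\beta^2$, the right side has conditional expectation at most $-\|G\|^2+2u\sigma^2+2\beta^2$. Taking expectations and averaging over $k$ yields
\[
\cG_N\le\frac{2\Delta}{\gamma N}+2L\gamma\sigma^2+2\beta^2 .
\]
By \eqref{steps}, $L\gamma\sigma^2\le\Delta/(\gamma N)=\varepsilon_N/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
If $n\ge2$, apply Lemma~\ref{lem:learn} with $r=M/\mu$, as \eqref{near} permits. If $n=1$, then \eqref{inner} consists of $m$ exact projected gradient steps. Using \eqref{near}, the selection rule, stationarity and \eqref{contract} in turn,
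\begin{equation}\label{select}
\mu\|\hat\eta-\eta^\star\|\le\|\nabla\cA(\hat\eta)\|\le\|\nabla\cA(\eta^{m,n})\|\le\Lee\|\eta^{m,n}-\eta^\star\|\le\Lee D(1-\alpha\mu)^m .
\end{equation}
Apply Lemma~\ref{lem:learn} with $r=\Lee D(1-\alpha\mu)^m/\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The Jacobian $\nabla_xF$ is a product of the $T$ factors $\nabla_xf_t(x_t)$, which have norm at most $K$ and are $K^{t+1}$-Lipschitz in the input. It is therefore $(\bar L/K)$-Lipschitz. As $\Phi$ is convex and $K$-Lipschitz, it follows that $\cA(\eta')\ge\cA(\eta)+\langle\nabla\cA(\eta),\eta'-\eta\rangle-\frac{\bar L}2\|\eta'-\eta\|^2$. So \eqref{fact} applies to $h=-\cA$ with $c=\bar L$, which proves the first claim.

For $n=1$, \eqref{corrected} follows from Theorem~\ref{thm} because $2m\ge m+1$. For $n\ge2$, the quadratic term alone contributes at least $20\Lte^2C^2/(\mu^2\Lee)\ge2\Lte^2K^{2T+2}/\mu^2$.
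\end{proof}

\subsection*{Dependence on the adversary's step size}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Since $\|p_1^\zeta\|\le K^T$, the map $v(\cdot,\zeta)$ is bounded by $M$ and is $M$-Lipschitz. Let $\zeta=\eta^{j,0}$ and $\eta=\eta^{j,\ell}$ with $\ell<n$. Each step has length at most $\alpha M$, so $\|\eta-\zeta\|\le\alpha M(n-1)$, as in \citet{seidman}. Instead of comparing two costates, we pass through $v(\zeta,\zeta)=\nabla\cA(\zeta)$:
\[
\|v(\eta,\zeta)-\nabla\cA(\eta)\|\le\|v(\eta,\zeta)-v(\zeta,\zeta)\|+\|\nabla\cA(\zeta)-\nabla\cA(\eta)\|\le(M+\Lee)\,\alpha M(n-1)=:e .
\]
By \eqref{contract} and nonexpansiveness, $\|\eta^{j,\ell+1}-\eta^\star\|\le(1-\alpha\mu)\|\eta^{j,\ell}-\eta^\star\|+\alpha e$. This is the usual recursion for gradient steps with errors \citep{schmidt}. After $mn$ steps the distance is at most $D(1-\alpha\mu)^{mn}+e/\mu=r(m,n)$. The remaining claims follow from Lemma~\ref{lem:learn} and the first three inequalities of \eqref{select}, which do not use $n=1$.
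\end{proof}

\subsection*{Counterexamples to the printed statement}

Take $S=T=1$, $x_{0,1}=0$, $\Phi(x,y)=x$, $\theta\in\R$ and $\theta^0=0$. Let $\cA(\eta,\theta)$ be smooth and periodic in $\theta$. It is realized by $f_0(x,\theta)=\chi(x)\cA(x,\theta)$, where $\chi$ is a smooth compactly supported function equal to $1$ near $\cX$. Assumption~\ref{a:lip} then holds, and Assumption~\ref{a:var} holds for every $\sigma\ge0$. The costate is constant, so \eqref{inner} is exact projected gradient ascent.

\medskip\noindent\textbf{(a)} Let $\cX=[-1,1]$, $\cA=-\eta^2/2+\sin\theta$ and $\sigma=\Lte=0$. The right side of \eqref{printed} is zero, but $\nabla\cR(\theta^0)=1$.

\medskip
The other examples share a construction. Take a $\mu$-strongly concave quadratic $a$ with maximizer $\eta^\star$ on $\cX$. Start the adversary from a fixed point; the original analysis asks only that this point lie in $\cX$. Let $\hat\eta\ne\eta^\star$ be its output on $a$, let $q$ be the unit vector along $\eta^\star-\hat\eta$, and set
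\[
\cA(\eta,\theta)=a(\eta)+\tfrac\mu2\langle q,\eta-\hat\eta\rangle\sin\theta,\qquad\Lte=\tfrac\mu2 .
\]
Since $\cA(\cdot,0)=a$ and $\nabla_\theta\cA(\hat\eta,0)=0$, the learner stays at $\theta=0$, where $\nabla\cR(0)=\Lte\|\hat\eta-\eta^\star\|$. With $\sigma=1$ and $N\to\infty$, inequality \eqref{printed} would force
\begin{equation}\label{test}
\|\hat\eta-\eta^\star\|^2\le5\cE/\mu .
\end{equation}

\noindent\textbf{(b)} Let $\cX=[-1,1]$ and $a=-\mu\eta^2/2$, and start at $1$. Then $\hat\eta=(1-\alpha\mu)^{mn}$, and all maximizers of $\cA$ are interior. Take $\Lee=\mu$, $\alpha=1/(2\mu)$ and $m=n=1$. Then \eqref{test} reads $1/4\le0$. With only the rate corrected to $1-\alpha\mu$, it reads $1/4\le5\mu/2$, which still fails for $\mu<1/10$.

\medskip\noindent\textbf{(c)} Let $\cX=[-1,1]^2$ and $a(1+z,s)=\frac52z-z^2-zs-s^2$, so that $\mu=1$, $\Lee=3$ and $\eta^\star=(1,0)$. With $n=1$ and $\alpha=1/4$, the iterates from $(1,1)$ are $(1,2^{-j})$. Since $\|\nabla a(1,s)\|^2=5+5(s-\frac12)^2$, Step 2 selects $\hat\eta=(1,\frac12)$ for every $m$. The left side of \eqref{test} stays at $1/4$, while the right side tends to zero as $m\to\infty$, with or without correction (b).

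\medskip\noindent\textbf{(d)} Take $a$ and the starting point from (b), with $\mu=1$ and any $n$. One constant $K$ serves for all $\hat\eta\in[-1,1]$, so $C$ is fixed. Choose $\Lee$ large, and then $m$ large, so that $5\cE<1/4$. For small enough $\alpha$ we have $\hat\eta\ge1/2$, and \eqref{test} fails.

\end{document}
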